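\documentclass{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dc}{d_{\mathrm{coph}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\title{Sharp stability of single linkage \\ in high-dimensional Gaussian graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modules of the Graphical Lasso are read from a single linkage dendrogram. Devijver, Gallopin and Molinier proved that replacing one of $n$ Gaussian observations of $p$ variables moves this dendrogram by at most $2p/((n-1)\sqrt\alpha)$, with probability $1-\alpha$. We determine the optimal bound, including its leading constant, when $\log(p/\alpha)=o(n)$ and any $m=o(n)$ observations are replaced. For the sample correlation matrix and $m=1$, it is $(1+o(1))\log(p/\alpha)/n$. Each individual merge height is more stable still, and moves by an amount that does not depend on $p$. We then pass from heights to modules. For every correlation structure and every regularization parameter, $O(p\sqrt{m\log p/n})$ modules change on average, and this order is attained. Finally, the partition selected by BIC or by the slope heuristic is unchanged with high probability when $n/m$ is polynomially large in $p$.
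\end{abstract}

\section{Introduction}

An inferred network is hard to interpret if it changes when a few observations are exchanged for others. Algorithmic stability \cite{BE} measures this sensitivity. It matters most when the variables outnumber the observations, so a useful guarantee has to cover that regime.

For Gaussian graphical models, the Graphical Lasso \cite{FHT} estimates the precision matrix from a sample covariance or correlation matrix $M$ by
\[
\hat\Theta(\lambda;M)=\operatorname*{argmax}_{\Theta\succ0}\{\log\det\Theta-\tr(M\Theta)-\lambda\|\Theta\|_1\}.
\]
By \cite{WFS,MH}, it can be computed in two steps:
\begin{enumerate}
\item[Step 1] Split the variables into \emph{modules}, the components of the graph joining $j$ and $k$ when $|M_{jk}|>\lambda$;
\item[Step 2] Solve the problem within each module.
\end{enumerate}
As $\lambda$ varies, Step 1 is single linkage clustering \cite{TWS}, and the level of the cut can be chosen by model selection \cite{DG}.

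Devijver, Gallopin and Molinier \cite[Theorem 1]{DGM} showed that replacing one observation moves the dendrogram by at most $2p/((n-1)\sqrt\alpha)$ in cophenetic distance, with probability $1-\alpha$. This tends to zero only if $p=o(n)$. They combine Chebyshev's inequality with the fact, going back to \cite{CM}, that single linkage is $1$-Lipschitz for the entrywise maximum norm. They point out that better concentration may be available, and they leave open the stability of the partition obtained after model selection.

Using Bernstein's inequality in their argument gives the order $\log(p/\alpha)/n$. We regard that step as routine and take it as the benchmark. The maximum norm has three limitations that no concentration inequality removes. It loses the leading constant, it charges a factor $\log p$ to every merge height, and it does not control the modules unless the merge heights stay away from $\lambda$.

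Other work treats neighbouring questions. The bounds of \cite{MRR} count the merge heights affected when a few entries of $M$ are edited, whereas a new observation changes all the entries. The leave-one-out bound for $\hat\Theta$ in \cite[Lemma D.1]{LKA} again goes through the maximum norm. The noise sensitivity of the minimum spanning tree is determined in \cite{IP} for independent edge weights. Bagging gives assumption-free guarantees \cite{SBW,ASW}, but for a modified procedure. We are not aware of earlier results that remove the three limitations.

Our starting point is that \textbf{a dendrogram is determined by $p-1$ entries of $M$, and the choice of these entries does not reveal how they are shared among the observations}. This leads to four results, for $m$ replaced observations.
\begin{itemize}
\item We bound the cophenetic distance, with a leading constant that is optimal for all $m=o(n)$ (Theorems \ref{thm:main} and \ref{thm:lower}).
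\item We show that every Lipschitz statistic of the dendrogram moves by $O(\sqrt m/n)$, with no factor depending on $p$ (Theorem \ref{thm:free}).
\item We find the worst-case order of the number of modules that change at a given $\lambda$, with no separation or sparsity assumption (Theorem \ref{thm:modules}).
\item We prove that the partition selected by BIC or by the slope heuristic is stable when $n/m$ exceeds a power of $p$ (Theorem \ref{thm:selection}).
\end{itemize}

Section \ref{sec:dendro} deals with the dendrogram and Section \ref{sec:modules} with the partitions cut from it. Section \ref{sec:discussion} lists what remains open.

\section{Theoretical results for the stability of the dendrogram}\label{sec:dendro}

Let $n,p\ge2$ and $1\le m\le n$. The rows of $X\in\R^{n\times p}$ are independent with law $\mathcal N_p(0,\Sigma)$, where $\Sigma$ is positive definite with unit diagonal. Its columns are $x_1,\dots,x_p$. We obtain $\tilde X$ by replacing the first $m$ rows with independent copies, and a tilde marks any quantity computed from $\tilde X$. Set
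\[
W=X^\top X,\qquad S=W/n,\qquad R_{jk}=W_{jk}/\sqrt{W_{jj}W_{kk}}.
\]
We treat both $M=S$ and $M=R$. The proof in \cite{DGM} uses $W/(n-1)$, which multiplies the distances for $S$ by $n/(n-1)$.

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $P$ for the projection of $\R^n$ on its first $m$ coordinates. An \emph{edge} is a pair $e=\{j,k\}$ with $j<k$.

\begin{defi}
For a symmetric matrix $M$, we identify the single linkage dendrogram $\theta_M$ of the dissimilarity $1-|M_e|$ with its merge heights
\[
u_M(j,k)=1-\max_{\eta\text{ path from }j\text{ to }k}\ \min_{e\in\eta}|M_e|,\qquad j\ne k.
\]
Negative heights are allowed. The cophenetic distance is $\dc(\theta_M,\theta_{M'})=\max_{j\ne k}|u_M(j,k)-u_{M'}(j,k)|$. For $\lambda\geq0$, $\Pi_\lambda(M)$ is the set of components of the graph $\{e:|M_e|>\lambda\}$.
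\end{defi}

Let $T(M)$ be the maximum spanning tree for the weights $|M_e|$ given by Kruskal's algorithm, with ties broken in a fixed order. It is classical \cite{GR} that any maximum spanning tree contains an optimal path $\eta$ for each pair, and that its edges of weight above $\lambda$ have components $\Pi_\lambda(M)$.

\begin{prop}\label{prop:tree}
We have $\dc(\theta_M,\theta_{M'})\le\max_{e\in T(M)\cup T(M')}|M_e-M'_e|$.
\end{prop}
\begin{proof}
Using the path of $T(M)$ in the definition of $u_{M'}(j,k)$ gives $u_{M'}(j,k)\le u_M(j,k)+\max_{e\in T(M)}|M_e-M'_e|$. Then exchange $M$ and $M'$.
\end{proof}

These trees depend on the replaced observations, so a union bound over their edges needs justification.

\subsection{Perturbation of one edge}

For $e=\{j,k\}$ and $r=\Sigma_e$, define
\[
Z_e=\left(\frac{x_j+x_k}{\sqrt{2(1+r)}},\ \frac{x_j-x_k}{\sqrt{2(1-r)}}\right),\qquad H_e=\frac{Z_e^\top Z_e}{n},\qquad A_r=\frac12\begin{pmatrix}1+r&0\\0&r-1\end{pmatrix}.
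\]
The $n\times2$ matrix $Z_e$ is standard Gaussian, and $H_e$ is a function of $W$. Put $z_e=g(M_e)$, where $g$ is the identity if $M=S$ and Fisher's transform $\artanh$ if $M=R$. In both cases $|M_e-\tilde M_e|\le|z_e-\tilde z_e|$.

\begin{prop}\label{prop:chart}
For each $e$ there is a smooth function $\varphi_e$ on symmetric $2\times2$ matrices, with derivatives of orders $1,2,3$ bounded by $C$, such that $z_e=\varphi_e(H_e)$ whenever $\|H_e-I\|\le1/2$. Moreover $\varphi_e(I)=g(\Sigma_e)$, and $\nabla\varphi_e(I)$ equals $A_{\Sigma_e}$ if $M=S$ and $A_0$ if $M=R$.
\end{prop}
\begin{proof}
Put $w=\tr(A_rH)$ and $D=(1-r^2)\det H$. At $H=H_e$, these equal $S_e$ and $S_{jj}S_{kk}-S_e^2$. For $M=S$, take $\varphi_e=w$.

For $M=R$ we may assume $r\ge0$, because changing the sign of $x_k$ changes the signs of $r$ and $z_e$ and swaps the columns of $Z_e$. Since $R_e=w/\sqrt{w^2+D}$,
\[
z_e=\Big[\log\big(w+\sqrt{w^2+D}\big)-\tfrac12\log\det H\Big]-\tfrac12\log(1-r^2).
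\]
The bracket and all its derivatives in $H$ are jointly continuous in $r\in[0,1]$ and $H\succ0$. This includes $r=1$, where $w=H_{11}>0$. Define $\varphi_e$ by multiplying the bracket by a fixed smooth cutoff, equal to $1$ for $\|H-I\|\le1/2$ and to $0$ for $\|H-I\|\ge3/4$. Compactness bounds the derivatives. The displayed expression is even in $H_{12}$, and equals $\artanh r+\frac12\log(H_{11}/H_{22})$ for diagonal $H$. This gives its value and gradient at $I$.
\end{proof}

If $G$ is a standard Gaussian $N\times d$ matrix with $d\le4$, Bernstein's inequality applied to each entry gives
\begin{equation}\label{eq:wishart}
\P\big(\|G^\top G-NI\|>C(\sqrt{Nx}+x)\big)\le e^{-x},\qquad x\ge1.
\end{equation}
We join the two samples by the rotation of Maurey and Pisier \cite{Pi}:
\begin{equation}\label{eq:path}
X(t)=(I-P)X+P(X\cos t+\tilde X\sin t),\qquad 0\le t\le\pi/2.
\end{equation}
For each $t$, the pair $(X(t),\dot X(t))$ has the law of $(X,PX')$. Here and below, $X'$ is an independent copy of $X$.

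For $\max(1,\log p)\le x\le n$, there is an event $\Omega_x$ of probability at least $1-e^{-2x}$ on which, for all $e$ and $t$,
\begin{equation}\label{eq:good}
\|H_e(t)-I\|\le C\sqrt{x/n},\qquad n\|H_e-\tilde H_e\|\le C(\sqrt{mx}+x).
\end{equation}
Indeed, for each $e$, apply \eqref{eq:wishart} at level $4x$ to the last $n-m$ rows of $Z_e$ and to the first $m$ rows of $(Z_e,\tilde Z_e)$. There are at most $e^{2x}$ such matrices, and $nH_e(t)$ is the first Gram matrix plus an orthogonal compression of the second.

\begin{defi}
For $|r|\le1$ and independent standard Gaussian variables $U_i,\tilde U_i,V_i,\tilde V_i$, let $\mu_{m,r}$ be the law of
\[
\sum_{i=1}^m\Big\{\frac{1+r}2(U_i^2-\tilde U_i^2)-\frac{1-r}2(V_i^2-\tilde V_i^2)\Big\}.
\]
It is symmetric, with variance $2m(1+r^2)$ and log-Laplace transform $m\Lambda_r$, where
\[
\Lambda_r(s)=-\tfrac12\log\big(1-(1+r)^2s^2\big)-\tfrac12\log\big(1-(1-r)^2s^2\big).
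\]
For $\rho\in[0,1]$ and $L>0$, set
\[
\psi_{m,\rho}(L)=\inf_{0<s<1/(1+\rho)}\frac{L+m\Lambda_\rho(s)}s.
\]
\end{defi}

Since $\Lambda_r(s)$ is even and convex in $r$, it increases with $|r|$. Chernoff's bound therefore gives
\begin{equation}\label{eq:chernoff}
\P(|\xi|>\psi_{m,\rho}(L))\le2e^{-L}\qquad\text{if }\xi\sim\mu_{m,r}\text{ and }|r|\le\rho.
\end{equation}
From $(1+\rho^2)s^2\le\Lambda_\rho(s)\le(1+\rho^2)s^2/(1-(1+\rho)s)$ we get
\begin{equation}\label{eq:psi}
\max\Big\{(1+\rho)L,\ 2\sqrt{(1+\rho^2)mL}\Big\}\le\psi_{m,\rho}(L)\le(1+\rho)L+2\sqrt{(1+\rho^2)mL}.
\end{equation}

The next proposition approximates the increment of an edge by a variable that is independent of the whole of $W$, and hence of the tree. It rests on the classical independence of the two polar factors of a Gaussian matrix.

\begin{prop}\label{prop:decouple}
Let $H^*$ have the law of $H_e$ and be independent of $(X,\tilde X)$. For each $e$ there is a pair $(\xi_e,Q_e)$, independent of $W$, with the following properties. The law of $Q_e$ is $\chi^2_{4m}$. The law of $\xi_e$ is $\mu_{m,\Sigma_e}$ if $M=S$ and $\mu_{m,0}$ if $M=R$. If $H_e$, $\tilde H_e$ and $H^*$ are within $\varepsilon\le1/2$ of $I$, then
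\[
|n(z_e-\tilde z_e)-\xi_e|\le C\varepsilon Q_e.
\]
\end{prop}
\begin{proof}
For an orthogonal $n\times n$ matrix $O$, the map $X\mapsto OX$ preserves the law of $X$, fixes $W$, and multiplies $Z_eH_e^{-1/2}$ on the left by $O$. So, given $W$, the orthonormal frame $Z_e(nH_e)^{-1/2}$ is uniformly distributed. It is thus independent of $W$, and in particular of $H_e$. It follows that
\[
G_e=Z_eH_e^{-1/2}(H^*)^{1/2}
\]
has the law of $Z_e$, and that $G_e$, $P\tilde Z_e$ and $W$ are independent. With $A=\nabla\varphi_e(I)$, set
\[
\xi_e=\tr\big(A(G_e^\top PG_e-\tilde Z_e^\top P\tilde Z_e)\big),\qquad Q_e=\|PG_e\|_F^2+\|P\tilde Z_e\|_F^2.
\]
These variables have the stated laws. On the event in the statement, $Z_e=G_eB$ with $\|B-I\|\le C\varepsilon$. Hence $n(H_e-\tilde H_e)=Z_e^\top PZ_e-\tilde Z_e^\top P\tilde Z_e$ has norm at most $CQ_e$, and $|n\tr(A(H_e-\tilde H_e))-\xi_e|\le C\varepsilon Q_e$. Finally, Proposition \ref{prop:chart} gives
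\begin{equation}\label{eq:taylor}
\big|z_e-\tilde z_e-\tr(A(H_e-\tilde H_e))\big|\le C\varepsilon\|H_e-\tilde H_e\|,
\end{equation}
and the result follows.
\end{proof}

\subsection{Stability in cophenetic distance: the optimal bound}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$ and $L=\log(4p/\alpha)$, and assume $L\le cn$. If $M=R$, let $\rho=0$. If $M=S$, let $\rho\in[0,1]$ satisfy $\max_e|\Sigma_e|\le\rho$. With probability at least $1-\alpha$,
\[
\dc(\theta_M,\theta_{\tilde M})\le\left(1+C\sqrt{\frac{m+L}n}\right)\frac{\psi_{m,\rho}(L)}n.
\]
In particular, for every $\Sigma$ and $m=1$, with the same probability,
\[
\dc(\theta_R,\theta_{\tilde R})\le\big(1+C\sqrt{L/n}\big)\frac{L+2\sqrt L}n.
\]
\end{theorem}
\begin{proof}
Write $\psi=\psi_{m,\rho}(L)$. The tree $T(M)$ is a function of $W$, so Proposition \ref{prop:decouple} and \eqref{eq:chernoff} give
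\[
\P\Big(\max_{e\in T(M)}|\xi_e|>\psi\Big)\le\sum_e\P(e\in T(M))\,\P(|\xi_e|>\psi)\le2(p-1)e^{-L}.
\]
By \eqref{eq:wishart} and \eqref{eq:good}, outside an event of probability $3e^{-2L}\le2e^{-L}$, all the matrices $H_e,\tilde H_e,H^*$ are within $C\sqrt{L/n}\le1/2$ of $I$, and $\max_eQ_e\le C(m+L)$. So, with probability at least $1-2pe^{-L}=1-\alpha/2$,
\[
n\max_{e\in T(M)}|M_e-\tilde M_e|\le\psi+C\sqrt{\frac Ln}\,(m+L)\le\psi+C\sqrt{\frac{m+L}n}\,\psi.
\]
The last step uses $\sqrt{L(m+L)}\le2\psi$, from \eqref{eq:psi}. The pair $(X,\tilde X)$ is exchangeable, so the same holds for $T(\tilde M)$. Proposition \ref{prop:tree} concludes.
\end{proof}

For comparison, take $M=S$ and $m=1$. The Cauchy--Schwarz inequality gives $n|S_e-\tilde S_e|\le\max_j(X_{1j}^2+\tilde X_{1j}^2)$, a maximum of $\chi^2_2$ variables. Hence $\dc\le\max_e|S_e-\tilde S_e|\le2\log(p/\alpha)/n$ with probability $1-\alpha$, which also covers the range $L>cn$. The constant $2$ cannot be lowered for the maximum norm, even when $\Sigma=I$: consider the edge formed by the two largest $|X_{1j}|$ as $p\to\infty$. Theorem \ref{thm:main} gives the constant $1$ in that case. The next result shows that its constants are the best possible.

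\begin{theorem}\label{thm:lower}
Let $\rho=0$ if $M=R$, and fix $\rho\in(0,1]$ if $M=S$. Consider any sequence of parameters $(n,p,m,\alpha)$ with $\alpha\le1/2$, $L=\log(4p/\alpha)\to\infty$ and $L/n\to0$. There are block diagonal matrices $\Sigma$, with $\max_e|\Sigma_e|\le\rho$ if $M=S$, such that for every $\delta\in(0,1)$, eventually,
\[
\P\Big(\dc(\theta_M,\theta_{\tilde M})>(1-\delta)\frac{\psi_{m,\rho}(L)}n\Big)>\alpha.
\]
Thus, if also $m=o(n)$, the worst-case $(1-\alpha)$-quantile of $\dc$ is $(1+o(1))\psi_{m,\rho}(L)/n$.
\end{theorem}
\begin{proof}
Write $\psi=\psi_{m,\rho}(L)$ and let $\xi\sim\mu_{m,\rho}$.

\textbf{Tail of one increment:} we claim that, eventually,
\begin{equation}\label{eq:tail}
\P(\xi>(1-\delta)\psi)\ge e^{-(1-\delta/2)L}.
\end{equation}
By passing to subsequences, we may assume that $m/L\to\gamma\in[0,\infty]$.

If $\gamma=0$, then $\psi\sim(1+\rho)L$ by \eqref{eq:psi}. The variable $\xi$ is $\frac{1+\rho}2(U_1^2-\tilde U_1^2)$ plus an independent symmetric variable. So, as $y\to\infty$,
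\[
\P(\xi>y)\ge\tfrac12\,\P(|\tilde U_1|\le1)\,\P\Big(U_1^2>1+\frac{2y}{1+\rho}\Big)=e^{-(1+o(1))y/(1+\rho)}.
\]

If $0<\gamma<\infty$, then $\psi/m=\psi_{1,\rho}(L/m)\to a:=\psi_{1,\rho}(1/\gamma)$, because $\psi_{1,\rho}$ is concave and hence continuous. By the definition of $a$, the Legendre transform satisfies $\Lambda_\rho^*(a)\le1/\gamma$. By convexity, $\Lambda_\rho^*(ta)\le t/\gamma$ for $t\in[0,1]$. Cramér's theorem \cite[Theorem 2.2.3]{DZ} gives $\liminf m^{-1}\log\P(\xi>my)\ge-\Lambda_\rho^*(y')$ for all $y'>y$. Take $y=(1-3\delta/4)a$ and $y'=(1-2\delta/3)a$.

If $\gamma=\infty$, then $\psi\sim\sqrt{2L\operatorname{Var}\xi}$ by \eqref{eq:psi}. The moderate deviation theorem \cite[Theorem 3.7.1]{DZ} gives $\log\P(\xi>y\sqrt{\operatorname{Var}\xi})\sim-y^2/2$ when $y\to\infty$ and $y=o(\sqrt m)$. So the logarithm of the probability in \eqref{eq:tail} is equivalent to $-(1-\delta)^2L$. The claim holds in all three cases.

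\textbf{Construction:} take $N=\lfloor p/2\rfloor$ disjoint edges, which we call blocks. Let $\Sigma_e=r$ on the blocks and $\Sigma_e=0$ on all other edges, where $r=\rho(1-1/n)$ if $M=S$ and $r=(L/n)^{1/4}$ if $M=R$. Then $r\to\rho$ and $\sqrt{L/n}=o(r)$.

On $\Omega_L$, all $M_e$ and $\tilde M_e$ are within $C\sqrt{L/n}$ of $\Sigma_e$. So each block has a positive entry, larger than the absolute entry of every edge that is not a block. Its endpoints therefore merge at heights $1-M_e$ and $1-\tilde M_e$. On the blocks, $|M_e-\tilde M_e|=(1-o(1))|z_e-\tilde z_e|$ uniformly, since for $M=R$ the entries tend to $0$. By \eqref{eq:taylor}, \eqref{eq:good} and $\nabla\varphi_e(I)\to A_\rho$, we have on $\Omega_L$
\[
n\,\dc(\theta_M,\theta_{\tilde M})\ge\max_{e\text{ a block}}n\tr\big(A_\rho(H_e-\tilde H_e)\big)-o(\psi).
\]
The $N$ variables in this maximum are independent with law $\mu_{m,\rho}$, and $Ne^{-L}\ge\alpha/12$. By \eqref{eq:tail}, their maximum exceeds $(1-\delta)\psi$ with probability at least $1-\exp(-\alpha e^{\delta L/2}/12)$. By concavity in $\alpha\in[0,1/2]$, this is eventually at least $3\alpha/2$. Since $\P(\Omega_L^c)\le\alpha/8$ and $\delta$ is arbitrary, the theorem follows.
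\end{proof}

\subsection{Stability of a merge height: does the dimension matter?}

The factor $\log p$ above is the cost of controlling all the heights at once. A single height is still an optimum over paths through all $p$ variables, yet we show that it does not pay this cost. The proof combines the argument of Maurey and Pisier \cite{Pi} with rotation invariance.

\begin{prop}\label{prop:invariant}
Let $f:\R^{n\times p}\to\R$ satisfy $f(OX)=f(X)$ for every orthogonal $O$, and $|f(X)-f(Y)|\le a\max_j|x_j-y_j|$, where $x_j,y_j$ are the columns. With $b=\pi a/(2\sqrt n)$,
\[
\E e^{s(f(\tilde X)-f(X))}\le(1-b^2s^2)^{-m/2},\qquad|s|<1/b.
\]
\end{prop}
\begin{proof}
Convolution with an isotropic Gaussian density preserves both assumptions and approximates $f$ uniformly, so we may assume that $f$ is smooth. Its gradients with respect to the columns satisfy $\sum_j|\nabla_jf|\le a$ and $\nabla_jf(OX)=O\nabla_jf(X)$. Jensen's inequality along \eqref{eq:path} gives
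\[
\E e^{s(f(\tilde X)-f(X))}\le\E\exp\Big(\frac{\pi s}2\sum_j\langle P\nabla_jf(X),x_j'\rangle\Big)\le\E\exp\Big(\frac{\pi^2s^2}8\Big(\sum_j|P\nabla_jf(X)|\Big)^2\Big).
\]
The second step holds because, given $X$, the first sum is a centered Gaussian variable with standard deviation at most $\sum_j|P\nabla_jf(X)|$, whatever $\Sigma$ is.

Replace $X$ by $OX$, with $O$ uniform on the orthogonal group and independent of $X$. Given $X$, each $O\nabla_jf(X)$ has the law of $|\nabla_jf(X)|\,\omega$, with $\omega$ uniform on the unit sphere. By convexity, with weights $|\nabla_jf(X)|/a$, the last expectation is at most $\E\exp(nb^2s^2|P\omega|^2/2)$. Write $\omega=G/|G|$ with $G$ standard Gaussian in $\R^n$. Then $n|P\omega|^2=\E[\,|PG|^2\mid\omega]$, and Jensen's inequality gives the bound $\E\exp(b^2s^2|PG|^2/2)=(1-b^2s^2)^{-m/2}$.
\end{proof}

\begin{theorem}\label{thm:free}
Let $M=S$ or $M=R$, and let $F$ satisfy $|F(\theta)-F(\theta')|\le\dc(\theta,\theta')$ for all dendrograms. For all $n,p,m,\Sigma$ and $x>0$,
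\[
\P\Big(|F(\theta_M)-F(\theta_{\tilde M})|>\frac{2\pi}n\big(\sqrt{2mx}+x\big)\Big)\le2e^{-x}+2pe^{-n/4}.
\]
\end{theorem}
\begin{proof}
If $M=S$, let $\phi(y)$ be the projection of $y/\sqrt n$ on the ball of radius $2$ in $\R^n$. If $M=R$, let it be the projection of $2y/\sqrt n$ on the unit ball. Put $M^\circ_{jk}=\langle\phi(x_j),\phi(x_k)\rangle$. By Proposition \ref{prop:tree}, the function $f(X)=F(\theta_{M^\circ})$ satisfies the assumptions of Proposition \ref{prop:invariant} with $a=4/\sqrt n$, so $b=2\pi/n$. The log-Laplace transform is thus at most $mb^2s^2/(2(1-b|s|))$, and Chernoff's bound gives the inequality for $M^\circ$, with right side $2e^{-x}$.

We have $M^\circ=S$ when all $|x_j|^2\le4n$ in the first case, and $M^\circ=R$ when all $|x_j|^2\ge n/4$ in the second. Each of the $2p$ columns of $X$ and $\tilde X$ violates its condition with probability at most $(te^{1-t})^{n/2}\le e^{-n/4}$, where $t=4$ or $t=1/4$.
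\end{proof}

The theorem applies to each height $u_M(j,k)$, to the height of the $K$th merge, and to the estimation error $\dc(\theta_M,\theta_\Sigma)$. When one observation is replaced, each of them moves by $O(1/n)$ in probability, uniformly over $\Sigma$ and $p\le e^{n/5}$.

\section{Theoretical results for the stability of the modules}\label{sec:modules}

Close dendrograms can give very different partitions if many merges occur near the cut. We show that this is unlikely, without any further assumption on $\Sigma$.

\subsection{Stability of the modules at a given regularization level}

Let $\hat z_e=\varphi_e(H_e)$, and let $\hat T$ be Kruskal's tree for the weights $|\hat z_e|$. They coincide with $z_e$ and $T(M)$ when all $H_e$ are within $1/2$ of $I$. Put
\[
B_e=\nabla\varphi_e(H_e),\qquad\sigma_e^2=\frac4{n^2}\|Z_eB_e\|_F^2=\frac4n\tr(B_eH_eB_e).
\]
All these are functions of $W$. The next proposition bounds the density of merges near a given level. It is an analogue, for spanning trees, of the anti-concentration inequalities for Gaussian maxima \cite{Na,CCK} and order statistics \cite{Ko}.

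\begin{prop}\label{prop:anti}
Assume $\log p\le n$. Let $v\ge0$, and let $\nu$ be a smooth probability density with compact support in $(v,\infty)$. With $\hat N=\#\{e\in\hat T:|\hat z_e|>v\}$,
\[
\E\sum_{e\in\hat T}\nu(|\hat z_e|)\,\sigma_e^2\le C(1+\E\hat N)\sqrt{\frac{\log p}n}.
\]
\end{prop}
\begin{proof}
Let $\Phi$ be the even function with $\Phi(0)=0$ and $\Phi''(z)=\nu(|z|)$. It is nondecreasing in $|z|$, so $\hat T$ maximizes $\sum_{e\in T}\Phi(\hat z_e)$ over spanning trees $T$. Also $|\Phi'(z)|\le\mathbf 1_{|z|>v}$. The matrix $X^\tau=X\cos\tau+X'\sin\tau$ has the law of $X$. Keeping the tree of $X$ for the weights of $X^\tau$ can only give less than the maximum, so
\begin{equation}\label{eq:stationary}
\E\sum_{e\in\hat T}\big[\Phi(\varphi_e(H_e^\tau))-\Phi(\varphi_e(H_e))\big]\le0.
\end{equation}
Here
\[
H_e^\tau-H_e=D_e\sin\tau\cos\tau+(H_e'-H_e)\sin^2\tau,\qquad D_e=\big(Z_e^\top Z_e'+(Z_e')^\top Z_e\big)/n.
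\]
Given $X$, the matrices $D_e$ and $H'_e$ have means $0$ and $I$, the variable $\tr(B_eD_e)$ has variance $\sigma_e^2$, and $\|D_e\|_F^2$ has mean at most $C\|H_e\|/n$. The first three derivatives of $\Phi\circ\varphi_e$ are bounded, so we can expand \eqref{eq:stationary} to second order with an error $O(\tau^3)$. Dividing by $\tau^2$ and letting $\tau\to0$ gives
\[
\E\sum_{e\in\hat T}\Big[\tfrac12\nu(|\hat z_e|)\sigma_e^2+\Phi'(\hat z_e)\beta_e\Big]\le0,
\]
where
\[
\beta_e=\tr(B_e(I-H_e))+\tfrac12\E\big[\nabla^2\varphi_e(H_e)(D_e,D_e)\mid X\big].
\]
With $\Delta=\max_e\|H_e-I\|$, we have $|\beta_e|\le C(\Delta+1/n)$. The quantity to be bounded is therefore at most $C\,\E[\hat N(\Delta+1/n)]$. A union bound in \eqref{eq:wishart}, integrated over $x\ge4\log p$, gives
\[
\E\big(\Delta-C\sqrt{\log p/n}\big)_+\le Cp^{-2}n^{-1/2}.
\]
Since $\hat N\le p$, the result follows.
\end{proof}

Write $\Pi_\lambda=\Pi_\lambda(M)$, and let $N_\lambda=p-|\Pi_\lambda|$ be the number of merges that produce it. The symmetric difference $\Pi_\lambda\triangle\tilde\Pi_\lambda$ consists of the modules found from exactly one of the two samples.

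\begin{theorem}\label{thm:modules}
Assume $\log p\le cn$. For $M=S$ or $M=R$, every $\Sigma$ and every $\lambda\ge0$,
\[
\E|\Pi_\lambda\triangle\tilde\Pi_\lambda|\le C(1+\E N_\lambda)\sqrt{\frac{m\log p}n}\le Cp\sqrt{\frac{m\log p}n}.
\]
Conversely, for $M=R$ and $\Sigma=I$, there is a $\lambda$ such that
\[
\E|\Pi_\lambda\triangle\tilde\Pi_\lambda|\ge cp\min\Big\{1,\sqrt{\frac{m\log p}n}\Big\}.
\]
\end{theorem}
\begin{proof}
\textbf{Upper bound:} if $M=R$, we may assume $\lambda<1$. Since $\|A_r\|_F\ge1/\sqrt2$, Proposition \ref{prop:chart} provides an absolute $\varepsilon_0\le1/2$ such that $\|H_e-I\|\le\varepsilon_0$ implies $\|B_e\|_F\ge1/2$. In that case $\sigma_e^2\ge1/(2n)$, that is,
\begin{equation}\label{eq:sigma}
\sigma_e\le\sqrt{2n}\,\sigma_e^2.
\end{equation}
Let $\Omega=\Omega_{c_1n}$, with $c_1$ so small that $\|H_e(t)-I\|\le\varepsilon_0$ on $\Omega$ for all $e$ and $t$. Taking $c\le c_1/2$ ensures $p\,\P(\Omega^c)\le e^{-c_1n}$. Let $\nu$ be as in Proposition \ref{prop:anti}, with $v=g(\lambda)$. Then $\E\hat N\le\E N_\lambda+1$.

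On $\Omega$, the functions $\hat z_e(t)=z_e(t)$ are real analytic on $[0,\pi/2]$. Each difference $z_e(t)^2-z_{e'}(t)^2$ vanishes identically or at finitely many points. So $[0,\pi/2]$ splits into finitely many intervals $[a,b]$ in whose interior $\hat T(t)$ is a fixed tree $T$. By continuity, $T$ is also a maximum spanning tree at $a$ and $b$. Adding or deleting one edge of a forest changes its set of components by three elements. For every level $y\geq0$, it follows that
\[
|\Pi_{g^{-1}(y)}(M(a))\triangle\Pi_{g^{-1}(y)}(M(b))|\le3\sum_{e\in T}\big|\mathbf 1_{|z_e(a)|>y}-\mathbf 1_{|z_e(b)|>y}\big|.
\]
Integrating against $\nu$ and summing over the intervals gives, on $\Omega$,
\[
\int\nu(y)\,|\Pi_{g^{-1}(y)}\triangle\tilde\Pi_{g^{-1}(y)}|\,dy\le3\int_0^{\pi/2}\sum_{e\in\hat T(t)}\nu(|\hat z_e(t)|)\,\Big|\frac{d\hat z_e}{dt}\Big|\,\mathbf 1_{\|H_e(t)-I\|\le\varepsilon_0}\,dt.
\]
We bound the unrestricted expectation of the right side. At a fixed $t$, we have $d\hat z_e/dt=\frac2n\langle PZ_eB_e,\dot Z_e\rangle$. Given $X(t)$, this has second moment $4n^{-2}\|PZ_eB_e\|_F^2$. The rows are exchangeable given $W(t)$, so the second moment given $W(t)$ is $(m/n)\sigma_e^2$. Every other term in the integrand is a function of $W(t)$. The Cauchy--Schwarz inequality, \eqref{eq:sigma} and Proposition \ref{prop:anti} now yield
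\begin{align*}
\int\nu(y)\,\E|\Pi_{g^{-1}(y)}\triangle\tilde\Pi_{g^{-1}(y)}|\,dy
&\le2p\,\P(\Omega^c)+\frac{3\pi}2\sqrt{2m}\ \E\sum_{e\in\hat T}\nu(|\hat z_e|)\sigma_e^2\\
&\le C(1+\E N_\lambda)\sqrt{m\log p/n}.
\end{align*}
The partitions are right-continuous in the level. By bounded convergence, so is the expectation on the left. Letting the support of $\nu$ shrink to $v$ proves the upper bound.

\textbf{Lower bound, reduction to one edge:} let $\Sigma=I$ and $M=R$. Choose $v=g(\lambda)$ such that $\P(|z_e|>v)=q:=1/(4p)$, and put $q_m=\P(|z_e|>v\ge|\tilde z_e|)$. Given $(x_1,\tilde x_1)$, the pairs $(z_{1k},\tilde z_{1k})$, $k\ge2$, are independent, and each coordinate has its unconditional law. The probability that vertex $1$ has exactly one neighbour for $R$ and none for $\tilde R$ is thus at least $(p-1)q_m(1-2pq)$. Summing over vertices,
\[
\E|\Pi_\lambda\triangle\tilde\Pi_\lambda|\ge p(p-1)q_m/2.
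\]
Moreover $q_m=q-\E[\P(|z_e|>v\mid(I-P)X)^2]$ is nondecreasing in $m$. It therefore suffices to prove $q_m\ge cq\sqrt\gamma$ when $\gamma:=m\log p/n$ is below a small absolute constant.

\textbf{Lower bound, crossing probability:} the density of $R_e$ is proportional to $(1-r^2)^{(n-3)/2}$, so that of $z_e$ is proportional to $(\cosh z)^{-(n-1)}$. It is log-concave and bounded by $C\sqrt n$. Together with \eqref{eq:good} for $x=\log(4p)$, this gives $c/\sqrt n\le v\le C\sqrt{\log p/n}$. The function $\Gamma(y)=-\log\P(z_e>y)$ is convex, and $\Gamma(v)-\Gamma(0)=\log(4p)$. With $h=\sqrt m/(2n)$, we get $\Gamma(v+h)-\Gamma(v)\ge h\log(4p)/v\ge c\sqrt\gamma$. Hence the event $\mathcal E_1=\{v<z_e\le v+h\}$ has probability at least $cq\sqrt\gamma$.

The variable $\xi_e$ of Proposition \ref{prop:decouple} is symmetric, with $\E\xi_e^2=2m$ and $\E\xi_e^4\le Cm^2$. By the Paley--Zygmund and Markov inequalities, there is an absolute constant $b$ such that
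\[
\mathcal E_2=\{\sqrt m\le\xi_e\le b\sqrt m,\ Q_e\le bm\}
\]
has probability at least $c$. This event is independent of $\mathcal E_1$.

Let $\mathcal E_3$ be the event that $H_e,\tilde H_e,H^*$ are within $c_2/\sqrt m$ of $I$. Take $c_2$ so small that the error in Proposition \ref{prop:decouple} is at most $\sqrt m/2$ on $\mathcal E_2\cap\mathcal E_3$. By \eqref{eq:wishart}, $\P(\mathcal E_3^c)\le3e^{-cn/m}=3p^{-c/\gamma}$. This is $o(q\sqrt\gamma)$ as $\gamma\to0$, uniformly in $p\ge2$. So, for small $\gamma$, the three events hold together with probability at least $cq\sqrt\gamma$. They imply
\[
0\le v-(b+1)\sqrt m/n\le\tilde z_e\le z_e-h\le v<z_e,
\]
where the first inequality uses $v\ge c/\sqrt n$ and $m/n\le\gamma/\log2$. Thus $q_m\ge cq\sqrt\gamma$.
\end{proof}

For correlation matrices with $\log p\le cn$, the expected number of modules that change is therefore $o(p)$, uniformly in $\Sigma$ and $\lambda$, if and only if $m\log p=o(n)$.

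\subsection{Stability of the selected partition}

We turn to a cut chosen from the data. The next proposition uses Kane's idea of counting sign changes along a Gaussian circle \cite{Ka}, and a smoothing step similar to that of \cite{Ne}.

\begin{prop}\label{prop:circle}
Let $\mathcal A$ be a measurable map from $\R^{n\times p}$ to a finite set, invariant under permutations of the rows. Suppose that, almost surely, $\tau\mapsto\mathcal A(X\cos\tau+X'\sin\tau)$ is locally constant on $[0,1]$ outside at most $N$ points. Then
\[
\P(\mathcal A(X)\ne\mathcal A(\tilde X))\le CN\sqrt{m/n}.
\]
\end{prop}
\begin{proof}
After composing $\mathcal A$ with $X\mapsto X\Sigma^{1/2}$, we may assume $\Sigma=I$. Let $1/\tau$ be an integer and split $[0,1]$ into intervals of length $\tau$. At most $2N$ of them contain an exceptional point. By stationarity, $\P(\mathcal A(X)\ne\mathcal A(X^\tau))\le2N\tau$. For each value $a$, put $f_a(X)=\P(\mathcal A(X^\tau)=a\mid X)$. Then
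\begin{equation}\label{eq:smooth}
\sum_a\E|f_a-\mathbf 1_{\mathcal A=a}|\le4N\tau,\qquad\text{so}\qquad\sum_a\P(1/4\le f_a\le3/4)\le16N\tau.
\end{equation}
Differentiating the Gaussian kernel gives $\|\nabla f_a\|_F\le\cot\tau\le1/\tau$. Let $h$ be a $C^1$ function equal to $0$ on $[0,1/4]$ and to $1$ on $[3/4,1]$, with $|h'|\le3$. The functions $F_a=h\circ f_a$ satisfy $\sum_a\E\|\nabla F_a\|_F\le48N$. Integration along \eqref{eq:path} gives
\[
\E|F_a(X)-F_a(\tilde X)|\le\frac\pi2\,\E\|P\nabla F_a\|_F\le\frac\pi2\sqrt{\frac mn}\ \E\|\nabla F_a\|_F.
\]
For the last step, permute the rows at random and apply the Cauchy--Schwarz inequality given $X$. Sum over $a$ and let $\tau\to0$. By \eqref{eq:smooth}, $F_a\to\mathbf 1_{\mathcal A=a}$ in $L^1$, which concludes the proof.
\end{proof}

Kruskal's algorithm produces a chain of partitions $(\Pi^1,\dots,\Pi^p)$, where $\Pi^K$ has $K$ modules. For $n\ge p$, put $\ell_K=\sum_{b\in\Pi^K}\log\det M_b$, where $M_b$ is the principal submatrix indexed by $b$. Up to a term independent of $K$, the maximal log-likelihood of the block diagonal model $\Pi^K$ is $-n\ell_K/2$.

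\begin{defi}
A selection rule has \emph{size $J$} if, for each possible chain, the selected $K$ is determined by the signs (positive, zero or negative) of $J$ affine functions of $(\ell_1,\dots,\ell_p)$.
\end{defi}

Let $d_K=\sum_{b\in\Pi^K}\binom{|b|}2$, and let $\hat K(\kappa)$ minimize $\ell_K+\kappa d_K$, with fixed conventions for all ties. BIC selects $\hat K(\log n/n)$ and has size at most $p^2$. The slope heuristic in its dimension jump form \cite{BMM,DG} selects $\hat K(2\hat\kappa)$, where $\hat\kappa$ locates the largest jump of $\kappa\mapsto d_{\hat K(\kappa)}$. Its output is determined by the ordering of the numbers $0$, $\kappa_{KK'}$ and $2\kappa_{KK'}$, where $\kappa_{KK'}=(\ell_K-\ell_{K'})/(d_{K'}-d_K)$. So it has size at most $p^4$.

\begin{theorem}\label{thm:selection}
For $M=S$ or $M=R$ and every $\Sigma$, the two samples give the same chain with probability at least $1-Cp^4\sqrt{m/n}$. If $n\ge p$, any rule of size $J\ge1$ selects the same partition from both samples with probability at least $1-CJp^6\sqrt{m/n}$.
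\end{theorem}
\begin{proof}
We count exceptional points and apply Proposition \ref{prop:circle}. A nonzero trigonometric polynomial of degree $d$ has at most $2d$ zeros in $[0,1]$. Along $X\cos\tau+X'\sin\tau$, the entries of $W$ are trigonometric polynomials of degree at most $2$. Discard the $O(p)$ zeros of the $W_{jj}$ and, if $n\ge p$, of $\det W$. These functions are almost surely positive at $\tau=0$. Each comparison of $|M_e|$ with $|M_{e'}|$ is then the sign of a trigonometric polynomial of degree at most $8$. So the chain is locally constant outside $Cp^4$ points, which proves the first claim.

On each remaining interval, an affine function of the $\ell_K$ has the form $a_0+\sum_ba_b\log\det W_b$, where $b$ ranges over the $2p-1$ modules of the chain. Its derivative, multiplied by $\prod_b\det W_b$, is a trigonometric polynomial of degree at most $4p^2$. By Rolle's theorem, the function is constant or has at most $8p^2+1$ zeros on the interval. The selected partition is thus locally constant outside $CJp^6$ points.
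\end{proof}

\section{Discussion and conclusion}\label{sec:discussion}

The single linkage dendrogram is stable as soon as $\log p=o(n)$, and Theorems \ref{thm:main} and \ref{thm:lower} identify its worst-case displacement to first order. Individual heights move at a rate free of the dimension. The modules of the Graphical Lasso withstand the replacement of $o(n/\log p)$ observations, and no more in the worst case.

When $m$ is proportional to $n$, our cophenetic bounds match only up to a constant factor. Theorem \ref{thm:selection} answers the model selection question of \cite{DGM} only in part. It covers the dimension jump form of the slope heuristic, and it needs $n/m$ to exceed a large power of $p$, which we have not tried to optimize. A high-dimensional version remains open. Finally, the proofs rely on the Gaussian model with known mean, and they do not address the edges selected within modules in Step 2.

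\end{document}
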